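\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vl}{\boldsymbol{l}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mS}{\boldsymbol{S}}
\newcommand{\tB}{\boldsymbol{\mathcal{B}}}
\newcommand{\tS}{\boldsymbol{\mathcal{S}}}
\newcommand{\RESCAL}{M^{\mathrm{RESCAL}}}
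\newcommand{\DISTMULT}{M^{\mathrm{DISTMULT}}}
\newcommand{\HolE}{M^{\mathrm{HolE}}}
\newcommand{\ComplEx}{M^{\mathrm{ComplEx}}}
\newcommand{\TransE}{M^{\mathrm{TransE}}}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\rrank}{rrank}

\title{On the Universality of Bilinear Models\\
for Multi-Relational Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universality theorem of Wang, Gemulla, and Li,
which bounds the embedding size that RESCAL, HolE, and ComplEx need to express
every ranking of $N$ entities under $K$ relations. The original argument relies
on a sign-rank bound from real algebraic geometry and on a unitary
diagonalization of each relation. Ours uses neither. For the lower bound, we
subtract adjacent rows and columns of one matrix; this raises the bound from
about $N/32$ to $N$, which is exact for RESCAL. For the upper bounds, we take
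the relations to be fixed shifts and observe that the scores have a triangular
Jacobian; this lowers the sizes for HolE and ComplEx by a factor that tends to
two as $K$ and $N$ grow. We also include direct proofs of the accompanying
results on subsumption and consistency.
\end{abstract}

\section{Introduction}

A link predictor for a knowledge base orders the candidate facts of each
relation from most to least plausible. Embedding models derive this order from
vectors attached to the entities and relations, and bilinear models do so by
evaluating one bilinear form per relation. A class of models is
\emph{universal} if no order is out of its reach.

\citet{WGL18} determined which of five standard classes are universal, and at
what size. Their central result, which we call the \emph{universality theorem}
(Th.~5--7 in their paper), reads as follows for $N$ entities and $K$ relations:
\begin{quote}
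RESCAL is universal at size $N$ but not at size $\lfloor N/32-1\rfloor$;
ComplEx is universal at size $KN$; and HolE is universal at size $2KN+1$.
\end{quote}
Most of the work in their proof is done by earlier theorems. The negative part
goes through rounding rank and its relation to sign rank \citep{NGM16}, and then
through the existence of matrices of linear sign rank \citep{AFR85}, which is
proved by counting sign patterns of real polynomials. For ComplEx, each scoring
matrix is written as the real part of a normal matrix, the spectral theorem is
applied to it \citep{TDGB16}, and the $K$ eigenbases are concatenated. The
result is then converted to HolE \citep{HS17}.

In this paper, we derive the theorem from two observations. First, if a
bilinear model ranks the pairs $(i,j)$ solely by whether $i\le j$, then
differences of adjacent rows and columns of its scoring matrix place every
standard basis vector in the column space of the entity matrix. Second, if
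relation $k$ of a HolE model is the shift by $k$, then the scores can be written
directly into the entity vectors, up to a triangular change of variables and a
quadratic error. The same model serves for ComplEx. Besides basic linear
algebra, we use only the inverse function theorem, to remove the quadratic
error, and the formula for a sum of roots of unity.

Tab.~\ref{tab:summary} lists the bounds we obtain. They contain the
universality theorem for all $K$ and $N$ because
\begin{equation}\label{eq:compare}
  (2KN+1)-(KN+K+N)=(K-1)(N-1)\ge0 .
\end{equation}
They also settle the question, raised by \citet{WGL18}, of whether RESCAL is
universal at some size below $N$: it is not. The proof consists of
Eq.~\eqref{eq:fourier} and Th.~\ref{th:rescal}, \ref{th:hole},
and~\ref{th:complex}. We add short proofs of the subsumption and consistency
results, so that the whole summary table of \citet{WGL18} is covered.

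\section{Multi-Relational Link Prediction}

Throughout, $i,j\in\{1,\dots,N\}$ are entities and $k\in\{1,\dots,K\}$ is a
relation, where $N\ge2$ and $K\ge1$. We write $\va(t)$ for coordinate $t$ of a
vector $\va$, $\ve_t$ for the standard basis vector at position $t$, and
$\iota$ for the imaginary unit.

\subsection{Preliminaries}

We adopt the definitions of \citet{WGL18}. A model assigns a real \emph{score}
$s_k(i,j)$ to each triple. The scores of relation $k$ form the \emph{scoring
matrix} $\mS_k$, and these matrices are the slices of the \emph{scoring tensor}
$\tS\in\bR^{N\times N\times K}$. The \emph{ranking} of $\tS$ records, for each
$k$, the order of the $N^2$ entries of $\mS_k$, including which of them are
tied. It is unchanged when a constant is added to a slice.

A model class \emph{subsumes} another one if it produces every ranking that the
other produces. It is \emph{universal} if it produces the ranking of every
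tensor in $\bR^{N\times N\times K}$.

\subsection{Bilinear Models}

Let $M^t_r$ be the class of models of type $t$ and size $r$, and $M^t$ the union
over all sizes. Entity $i$ has an embedding $\va_i$ of length $r$; these are the
rows of the \emph{entity matrix} $\mA$. Except in RESCAL, relation $k$ has an
embedding $\vw_k$ of the same length. Parameters are real unless stated
otherwise.

\paragraph{RESCAL \citep{NTK11}.} Each relation has an arbitrary
$r\times r$ matrix $\mR_k$, and $s_k(i,j)=\va_i^T\mR_k\va_j$. Thus
$\mS_k=\mA\mR_k\mA^T$. A model whose scores have this form is called
\emph{bilinear} of size $r$.

\paragraph{DISTMULT \citep{YYHGD15}.} The score is
$s_k(i,j)=\sum_u\vw_k(u)\,\va_i(u)\,\va_j(u)$.

\paragraph{HolE \citep{NRP16}.} Coordinates are indexed by the residues
$\bZ_r$, and
\[
  s_k(i,j)=\sum_{v,t\in\bZ_r}\vw_k(v)\,\va_i(t)\,\va_j(t+v).
\]

\paragraph{ComplEx \citep{TWRGB16}.} The embeddings lie in $\bC^r$,
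and\footnote{\citet{WGL18} omit the conjugate in their displayed definition but
use it in their proofs.}
\[
  s_k(i,j)=\Real\sum_u\vw_k(u)\,\va_i(u)\,\overline{\va_j(u)}.
\]

\paragraph{TransE \citep{BUGWY13}.} The score is
$s_k(i,j)=-\|\va_i+\vw_k-\va_j\|^2$, with the Euclidean norm.

\medskip
For all types but HolE, a model can be enlarged without changing its scores by
padding with zeros.

\section{Subsumption and Expressiveness}

\begin{table}[t]
\centering
\caption{Summary of results. Each entry is a sufficient condition on the size
$r$. In the last two rows, $\rho$ is the sum of the rounding ranks of the slices
of $\tB$.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Statement & \citet{WGL18} & This paper & Th.\\
\midrule
RESCAL is not universal & $r\le\lfloor N/32-1\rfloor$ & $r<N$ & \ref{th:rescal}\\
RESCAL is universal & $r\ge N$ & $r\ge N$ & \ref{th:rescal}\\
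HolE is universal & $r\ge2KN+1$ & $r\ge KN+K+N$ & \ref{th:hole}\\
ComplEx is universal & $r\ge KN$ & $r\ge\lfloor(KN+K+N)/2\rfloor$ & \ref{th:complex}\\
\midrule
RESCAL subsumes $\TransE_{r'}$ & $r\ge2r'+1$ & $r\ge r'+2$ & \ref{th:sub}\\
RESCAL, ComplEx consistent with $\tB$ & $r\ge2\rho$ & $r\ge2\rho$ & \ref{th:consistent}\\
HolE consistent with $\tB$ & $r\ge4\rho+1$ & $r\ge4\rho+1$ & \ref{th:consistent}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Subsumption}

We begin with the relationships between the classes. Of this subsection, only
Eq.~\eqref{eq:fourier} is needed for the universality theorem.

\begin{theorem}\label{th:sub}
$\RESCAL_r$ subsumes $\DISTMULT_r$ and $\HolE_r$, $\RESCAL_{2r}$ subsumes
$\ComplEx_r$, and $\RESCAL_{r+2}$ subsumes $\TransE_r$.
\end{theorem}
\begin{proof}
For fixed $\vw_k$, the DISTMULT and HolE scores are bilinear forms on $\bR^r$,
and the ComplEx score is a real bilinear form on $\bC^r\cong\bR^{2r}$. For
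TransE, expanding the square gives
\[
  -\|\va_i+\vw_k-\va_j\|^2=
  \begin{pmatrix}1\\ \va_i\\ \|\va_i\|^2\end{pmatrix}^{T}
  \begin{pmatrix}
    -\|\vw_k\|^2 & 2\vw_k^T & -1\\
    -2\vw_k & 2\mI_r & \vzero\\
    -1 & \vzero^T & 0
  \end{pmatrix}
  \begin{pmatrix}1\\ \va_j\\ \|\va_j\|^2\end{pmatrix}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:negative}
$\TransE$ does not subsume $\DISTMULT_1$, and $\DISTMULT$ does not subsume
$\TransE_1$. Hence neither class is universal or subsumes a universal class.
\end{theorem}
\begin{proof}
As \citet{WGL18} observed, scoring matrices of TransE have a constant diagonal
and those of DISTMULT are symmetric. Take $r=1$, $\va_1=\vw_1=1$, and $\va_2=0$.
These parameters give $s_1(1,1)>s_1(2,2)$ in DISTMULT and $s_1(2,1)>s_1(1,2)$ in
TransE.
\end{proof}

HolE and ComplEx are linked by the discrete Fourier transform \citep{HS17,TN17}.
Let $\zeta$ be a primitive $r$-th root of unity and set
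$\hat\va(u)=\sum_{t\in\bZ_r}\va(t)\zeta^{ut}$. The sum
$\sum_{u\in\bZ_r}\zeta^{u(v+t-t')}$ equals $r$ if $t'=t+v$ in $\bZ_r$ and $0$
otherwise. The HolE score is therefore
\begin{equation}\label{eq:fourier}
  s_k(i,j)=\frac1r\sum_{u\in\bZ_r}
  \hat\vw_k(u)\,\hat\va_i(u)\,\overline{\hat\va_j(u)} .
\end{equation}
Since the embeddings are real, the terms for $u$ and $-u$ are complex
conjugates.

\begin{theorem}[\citealp{HS17}]\label{th:hs}
$\ComplEx_r$ subsumes $\DISTMULT_r$ and $\HolE_r$. Moreover, $\HolE_{2r+1}$
subsumes $\ComplEx_r$, and $\HolE_{r+1}$ subsumes $\HolE_r$.
\end{theorem}
\begin{proof}
DISTMULT is ComplEx with real coordinates. The transforms of real vectors are
exactly the vectors with $\hat\va(-u)=\overline{\hat\va(u)}$. Pair $u$ with $-u$
in Eq.~\eqref{eq:fourier} and absorb constant factors into $\hat\vw_k$. This
shows that HolE of size $2m+1$ has the same scoring tensors as ComplEx with $m$
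complex coordinates and one real coordinate. Size $2m+2$ adds a second real
coordinate. Each claim follows by comparing the numbers of coordinates.
\end{proof}

\subsection{Universality}

We first determine the size at which unconstrained bilinear models become
universal.

\begin{theorem}\label{th:rescal}
$\RESCAL_r$ is universal if and only if $r\ge N$.
\end{theorem}
\begin{proof}
At size $N$, the choice $\mA=\mI_N$, $\mR_k=\mS_k$ produces any tensor $\tS$.

Conversely, a universal class contains a model in which $\mS_1=\mA\mR_1\mA^T$
has one value $\alpha$ at all $(i,j)$ with $i\le j$ and a smaller value $\beta$
elsewhere. For $j\ge2$, column $j$ minus column $j-1$ is $(\alpha-\beta)\ve_j$.
Row $1$ minus row $2$ is $(\alpha-\beta)\ve_1$. All columns and all rows of
$\mA\mR_1\mA^T$ lie in the column space of $\mA$. This space is therefore
$\bR^N$, so that $r\ge N$.
\end{proof}

\begin{corollary}
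There is a ranking with only two distinct ranks that no bilinear model of size
less than $N$ produces. In particular, no class of such models is universal.
\end{corollary}

We turn to HolE and ComplEx. Each entity receives a marked position, followed by
$K$ slots. The embedding of $i$ is close to the basis vector at its mark, so
that a shift by $k$ reads the $k$-th slot after that mark. This slot of $\va_j$
is where we store the score of $(i,j)$ under relation $k$.

\begin{theorem}\label{th:hole}
$\HolE_r$ is universal if $r\ge KN+K+N$. In fact, every
$\tS\in\bR^{N\times N\times K}$ is the scoring tensor of a model in $\HolE_r$
whose entity embeddings all have the same coordinate sum.
\end{theorem}
\begin{proof}
Let $p_i=(i-1)(K+1)$. The marks $p_i$ and slots $p_i+k$ run through
$0,\dots,N(K+1)-1$ without repetition. By the assumption on $r$, the positions
$-1,\dots,-K$ of $\bZ_r$ are not among them. For
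$\vx\in\bR^{N\times N\times K}$, consider the model
\[
  \vw_k=\ve_k,\qquad \va_j=\ve_{p_j}+\vy_j,\qquad\text{where}\quad
  \vy_j=\sum_{i,k}x_{ijk}\,(\ve_{p_i+k}-\ve_{p_j}).
\]
Every $\va_j$ has coordinate sum $1$. Since no slot is a mark, the scores are
\begin{align*}
  s_k(i,j)=\sum_t\va_i(t)\,\va_j(t+k)
  &=\vy_j(p_i+k)+\vy_i(p_j-k)+\sum_t\vy_i(t)\,\vy_j(t+k)\\
  &=x_{ijk}+x_{j-1,\,i,\,K+1-k}+O(\|\vx\|^2).
\end{align*}
Here we used $p_j-k=p_{j-1}+(K+1-k)$ for $j\ge2$; for $j=1$, the second term is
$\vy_i(-k)=0$.

The entity indices of the second term add up to $i+j-1$. If triples are ordered
by $i+j$, the polynomial map from $\vx$ to the scoring tensor thus has a
triangular Jacobian with unit diagonal at $\vzero$. It maps $\vzero$ to
$\vzero$, so by the inverse function theorem its image contains
$\varepsilon\tS$ for some $\varepsilon>0$. Dividing all $\va_j$ by
$\sqrt\varepsilon$ gives the scores $\tS$ and keeps the coordinate sums equal.
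\end{proof}

For example, when $N=2$, $K=1$, and $r=5$, the entity matrix is
\[
  \mA=\begin{pmatrix}
    1-x_{11}-x_{21} & x_{11} & 0 & x_{21} & 0\\
    0 & x_{12} & 1-x_{12}-x_{22} & x_{22} & 0
  \end{pmatrix},
\]
and the scoring matrix is, to first order,
\[
  \begin{pmatrix}
    x_{11} & x_{12}+x_{11}\\ x_{21} & x_{22}+x_{12}
  \end{pmatrix}.
\]

\begin{theorem}\label{th:complex}
$\ComplEx_r$ is universal if $2r+1\ge KN+K+N$.
\end{theorem}
\begin{proof}
Given $\tS$, take the HolE model of size $2r+1$ from Th.~\ref{th:hole} and apply
Eq.~\eqref{eq:fourier}. Since $\hat\va_i(0)$ is the coordinate sum of $\va_i$,
the term $u=0$ does not depend on $(i,j)$, and dropping it preserves the
ranking. The other terms come in conjugate pairs and add up to
\[
  \Real\sum_{u=1}^{r}\frac{2\hat\vw_k(u)}{2r+1}\,
  \hat\va_i(u)\,\overline{\hat\va_j(u)},
\]
which is a ComplEx score of size $r$.
\end{proof}

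By Eq.~\eqref{eq:compare}, we have the remaining part of the universality
theorem:
\begin{corollary}
The classes $\HolE_{2KN+1}$ and $\ComplEx_{KN}$ are universal for all $N\ge2$
and $K\ge1$.
\end{corollary}

Note that the relation embeddings in Th.~\ref{th:hole} and~\ref{th:complex} do
not depend on the data. For rankings, the inverse function theorem is needed
only to preserve ties. If no slice of $\tS$ has ties, it suffices to run the
recursion $x_{ijk}=\varepsilon[\mS_k]_{ij}-x_{j-1,i,K+1-k}$. The resulting
scores are $\varepsilon\tS+O(\varepsilon^2)$ and have the ranking of $\tS$ for
small $\varepsilon>0$.

As a statement about scores, Th.~\ref{th:hole} is asymptotically optimal when
$K\to\infty$ and $K/N\to0$. Indeed, a polynomial map from the $(N+K)r$
parameters of HolE can be onto $\bR^{N\times N\times K}$ only if
$r\ge KN/(1+K/N)$.

The ranking used in Th.~\ref{th:rescal} has many ties. We close this subsection
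by showing that the bound remains valid if ties are excluded from the definition
of universality. The cyclic orders below are those of \citet{BL07}.

\begin{theorem}\label{th:strict}
There is a ranking without ties that no bilinear model of size less than $N$
produces.
\end{theorem}
\begin{proof}
In $\mS=\mS_1$, rank all of row $i$ above all of row $i+1$ for each $i<N$.
Within row $i$, require $s_{ii}>s_{i,i+1}>\dots>s_{i,i+N-1}$, with column
indices modulo $N$. The matrix $\mD$ given by $d_{ij}=s_{ij}-s_{i,j-1}$ is then
negative off the diagonal and has zero row sums.

Suppose that $\mS=\mA\mR\mA^T$ with $r<N$. Choose $\vv$ with $\mA^T\vv=\vzero$
such that $I=\{i:v_i>0\}$ is nonempty. Then $\mS\vv=\vzero$ and
$\vv^T\mD=\vzero^T$. Row $1$ of $\mS$ exceeds row $2$ in every entry, so
$\mS\vv=\vzero$ implies that $I$ omits some index. Hence
$c_i=\sum_{j\in I}d_{ij}=-\sum_{j\notin I}d_{ij}$ is positive for $i\in I$ and
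negative for $i\notin I$. It follows that $\sum_iv_ic_i>0$, which contradicts
$\vv^T\mD=\vzero^T$.
\end{proof}

\subsection{Consistent Ranking}

A model is \emph{consistent} with a Boolean tensor $\tB$ if, in each slice
$\mB_k$, every $1$ gets a higher score than every $0$. The two properties used
in Th.~\ref{th:negative} show that no DISTMULT or TransE model is consistent
with a tensor that has a slice with $b_{12}\ne b_{21}$ and $b_{11}\ne b_{22}$.

The other three classes contain a consistent model as soon as they are
universal. A second bound is given by the \emph{rounding rank} $\rrank(\mB_k)$,
the least rank of a real matrix whose entries are at least $1/2$ exactly where
$\mB_k$ is $1$ \citep{NGM16}. For ComplEx, a polarization identity replaces the
diagonalization used by \citet{WGL18}.

\begin{theorem}\label{th:consistent}
Let $\rho=\sum_k\rrank(\mB_k)$. Then $\RESCAL_r$ and $\ComplEx_r$ contain models
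consistent with $\tB$ if $r\ge2\rho$, and $\HolE_r$ does if $r\ge4\rho+1$.
\end{theorem}
\begin{proof}
Choose matrices $\mS_k$ that attain the rounding ranks, and write them as sums
of $\rho$ terms $\vl\vq^T$ in total. Scores add over separate groups of
coordinates. It thus suffices to produce each term with two columns of $\mA$,
to which all other relations give weight zero. We have
\[
  \vl\vq^T=
  \begin{pmatrix}\vl&\vq\end{pmatrix}
  \begin{pmatrix}0&1\\0&0\end{pmatrix}
  \begin{pmatrix}\vl&\vq\end{pmatrix}^T
  =\Real\Bigl(\tfrac12(\vl+\vq)(\vl+\vq)^*
   +\tfrac{\iota-1}2(\vl+\iota\vq)(\vl+\iota\vq)^*\Bigr),
\]
where $^*$ is the conjugate transpose. The first expression serves for RESCAL
and the second for ComplEx. Th.~\ref{th:hs} gives the bound for HolE.
\end{proof}

\section{Related Work}

The framework and the statements reproved here are due to \citet{WGL18}. We have
kept their RESCAL constructions in Th.~\ref{th:rescal}
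and~\ref{th:consistent}, and our TransE construction is theirs with redundant
coordinates removed. The bound $KN$ for ComplEx also appears in \citet{TDGWRB17},
where it rests on the spectral theorem; it is still the bound quoted by
\citet{BKS26}. Eq.~\eqref{eq:fourier} and the pairing of conjugate terms are
from \citet{HS17} and \citet{TN17}. The proof of \citet{WGL18} passes from
ComplEx to HolE, whereas we construct the HolE model first. Using basis vectors
to look up stored entries is familiar from the expressiveness proofs for SimplE
\citep{KP18} and TuckER \citep{BAH19}, and retrieval by circular correlation
goes back to \citet{P95}. We are not aware of an earlier use of the construction
in Th.~\ref{th:hole}.

Several lower bounds are close to Th.~\ref{th:rescal}. \citet{NJT14} bound the
size that RESCAL needs to recover a Boolean tensor exactly, and \citet{Q26}
shows that exact bilinear recovery of a strict total order forces linearly
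independent entity vectors. In our setting only the ranking is prescribed, so
the scoring matrix may be singular; this is why we use both its rows and its
columns. \citet{BKS26} show that a model with a linear output layer needs size at
least $N-1$ to express all orderings of the objects. \citet{BL07} proved that
the cyclic preference profile on $N$ alternatives has no Euclidean
representation in dimension $N-2$. Th.~\ref{th:strict} combines that profile
with an order between the rows and reaches $N$ because subjects and objects
share their embeddings. The sign-rank argument of \citet{WGL18} yields, beyond
the theorem it proves, Boolean matrices for which mere consistency requires size
linear in $N$. Our argument does not give this additional fact.

\section{Conclusion}

We proved the universality theorem for bilinear models without sign rank and
without spectral decompositions. The lower bound follows from the relation
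$i\le j$, and the bounds for HolE and ComplEx follow from a single model with
shifts as relations. The proofs also show that RESCAL is universal exactly from
size $N$ on, and that for large $K$ and $N$ about half of the previously known
size suffices for HolE and ComplEx. The exact sizes at which these two classes
become universal remain open.

\end{document}
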